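# Newton directions that exist everywhere: analytic target maps for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Primal–dual interior-point methods for linear programming (LP) apply Newton's method to the map $(x,s)\mapsto(x_is_i)_i$. For linearly independent constraints, the Newton direction exists at every positive pair. Moreover, the map is a diffeomorphism from the strictly feasible set, if nonempty, onto the open orthant. The usual analogues for semidefinite programming (SDP), such as the AHO map, can lose both properties away from the central path. Chua's target map is a bijection but not a diffeomorphism.

We construct an explicit real-analytic map that has both properties for SDP. It equals $XS$ when $X$ and $S$ commute, and it always has the eigenvalues of $XS$. From a feasible start in standard neighbourhoods of the central path, Newton's method on this one map attains the short-step bound $O(\sqrt n\log(1/\varepsilon))$ and the long-step bound $O(n\log(1/\varepsilon))$. A second analytic map with both properties comes from self-concordant weighted barriers. For $n\ge2$ we also prove three obstructions. No such diffeomorphism both keeps the eigenvalues and comes from barriers. No polynomial extension of the LP product has a nonsingular Newton system at all positive definite pairs for all constraints. The same failure occurs for every $C^1$ map, homogeneous of degree two and with trace equal to the duality gap, that vanishes with full-rank Jacobian at a complementary pair of nonzero matrices.

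*AMS classification:* 90C22; 90C51; 15A24; 15A45

*Keywords:* Semidefinite programming; Search directions; Existence and uniqueness; Weighted centers; Target map

## 1. Introduction

Much of the theory of primal–dual methods for LP rests on one fact: the products $x_is_i$ are global analytic coordinates on the strictly feasible set [12]. Newton directions therefore always exist, every interior point is a weighted center, and an algorithm can be described by its targets [11]. In SDP the product $XS$ is not symmetric, and many replacements have been proposed; see [24].

The best known replacement is $(XS+SX)/2$, which gives the AHO direction [1]. This direction can fail to exist [25]. It exists if $XS+SX\succeq0$ [22]. Tunçel and Wolkowicz [26] proved that it also exists when the largest and smallest eigenvalues of $XS$ have ratio at most 9, and that it exists generically. They drew attention to a conundrum [26, Section 4]. The AHO system is nonsingular at a nondegenerate, strictly complementary optimum, but not at all interior points, whereas the NT and HKM systems behave in the opposite way. The latter two directions are obtained by freezing a scaling that changes at each iteration [18].

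The global question has a parallel history. Monteiro and Pang [15], Sturm and Zhang [23], and Monteiro and Zanjácomo [17] obtained weighted centers from several smooth maps. Their results restrict the domain or the weights, or give existence without uniqueness. Recent work on weighted paths still uses the AHO map near the central path [14].

The closest work is that of Chua [7,8]. He obtained a bijection from the strictly feasible set onto the positive definite cone, together with target-following algorithms that have the LP iteration bounds. His map is defined through an ordered triangular form of $XS$. It keeps the eigenvalues of $XS$ and comes from weighted barriers. We will see that such a map cannot be a diffeomorphism.

In this paper we show that the LP theorem does extend to SDP. One real-analytic map provides global coordinates, a Newton direction at every interior point, and the short-step and long-step bounds. To our knowledge, no smooth extension of the LP product was previously known to give global coordinates. We also show that the conundrum of [26] is unavoidable under two natural assumptions.

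Section 1.1 states the results. Section 2 collects the linear algebra. Existence and uniqueness are proved in Section 3, the global statements in Section 4, and the iteration bounds in Section 5. Section 6 treats equations whose Newton directions must fail.

### 1.1. Preliminaries; outline of results

#### 1.1.1. Notation

Throughout, $n\ge2$. The space $\mathcal S^n$ of real symmetric matrices has dimension $d:=n(n+1)/2$ and inner product $\langle X,S\rangle:=\operatorname{tr}XS$. Its positive definite cone is $\mathcal S^n_{++}$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $[A,B]:=AB-BA$. For $X,S\succ0$, put $\mu:=\langle X,S\rangle/n$ and
$$(XS)^t:=X^{1/2}(X^{1/2}SX^{1/2})^tX^{-1/2}.$$

The linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$ is always assumed to be onto. The primal and dual programs are
$$\min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\mathcal A^*y+S=C,\ S\succeq0\}.$$
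Let $\mathcal F$ be the set of feasible pairs $(X,S)$ with $X,S\succ0$. The usual narrow and wide neighbourhoods are
$$\mathcal N_F:=\{(X,S)\in\mathcal F:\|X^{1/2}SX^{1/2}-\mu I\|_F\le\mu/20\},$$
$$\mathcal N_\gamma:=\{(X,S)\in\mathcal F:\lambda_{\min}(XS)\ge\gamma\mu\}.$$

For a differentiable map $\Phi$ with values in $\mathcal S^n$, the Newton system with target $W^+$ is
$$
\begin{aligned}
\mathcal A\,\Delta X&=b-\mathcal AX,\\
\mathcal A^*\Delta y+\Delta S&=C-\mathcal A^*y-S,\\
D\Phi(X,S)[\Delta X,\Delta S]&=W^+-\Phi(X,S).
\end{aligned}\tag{1.1}
$$

**Definition 1.1.** The map $\Phi$ is *regular* at $(X,S)$ if (1.1) is nonsingular for every $\mathcal A$.

A *target map* is a $C^1$ map $\Phi:\mathcal S^n_{++}\times\mathcal S^n_{++}\to\mathcal S^n_{++}$ that equals $XS$ on commuting pairs and is a diffeomorphism from every nonempty $\mathcal F$ onto $\mathcal S^n_{++}$.

A target map is *isospectral* if $\Phi(X,S)$ always has the eigenvalues of $XS$. It is *variational* if each level set $\Phi^{-1}(W)$ is the graph $\{(X,-\nabla f_W(X)):X\succ0\}$ for some differentiable function $f_W$.

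A target map is regular at every positive definite pair, because every such pair is feasible for suitable $b$ and $C$. In LP, the product map is both isospectral and variational, with $f_w(x)=-\sum_iw_i\log x_i$.

#### 1.1.2. An isospectral target map

Let $\chi(M):=\operatorname{tr}M\cdot\operatorname{tr}M^{-1}$. For $X,S\succ0$ define
$$\ell:=4+\log\chi(X),\qquad t:=1000\,\ell^2\,\chi(XS)^2,$$
$$P:=\big((XS)^tX\big)^{1/2},\qquad \Psi(X,S):=P^{-1}XSP.\tag{1.2}$$
Our main result is the following.

**Theorem 1.2.** *The map $\Psi$ is a real-analytic isospectral target map. More precisely:*

1. *For all $X,S\succ0$, all constraints and all targets, the Newton system for $\Psi$ has a unique solution.*
2. *If $\mathcal F\neq\emptyset$, then $\Psi:\mathcal F\to\mathcal S^n_{++}$ is a bijection with real-analytic inverse.*
3. *Let $(X,S)\in\mathcal N_F$ and $\nu:=(1-\frac1{20\sqrt n})\mu$. The full Newton step with target $\nu I$ stays in $\mathcal N_F$ and replaces $\mu$ by $\nu$.*
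4. *Let $0<\gamma\le\frac12$ and $(X,S)\in\mathcal N_\gamma$. Every step of length $0\le\alpha\le\gamma/(6n)$ along the Newton direction with target $\frac\mu2I$ stays in $\mathcal N_\gamma$. A step of length $\alpha$ multiplies $\mu$ by $1-\alpha/2$.*

*Hence $\mu$ is multiplied by at most $\varepsilon\in(0,1)$ after $\lceil20\sqrt n\log(1/\varepsilon)\rceil$ short steps from $\mathcal N_F$, or after $\lceil12n\gamma^{-1}\log(1/\varepsilon)\rceil$ longest steps $\alpha\le1$ within $\mathcal N_\gamma$.*

The scaling $P^{-1}$ belongs to the commutative class of Monteiro and Zhang [18], and scalings given by powers appear in [19]. Here the scaling is differentiated rather than frozen, and the exponent depends on the point. A large exponent imitates Chua's triangular form where the eigenvalues are separated, while remaining smooth where they meet.

Iteration bounds of this kind are known for directions that rescale the problem at each step [5,16,18]. In Theorem 1.2 they are attained by Newton's method on a fixed equation. We make no claim about numerical stability or bit complexity.

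#### 1.1.3. A variational target map

For $W,X\succ0$ let
$$f_W(X):=-\langle W,\log(W^{-1/2}XW^{-1/2})\rangle.\tag{1.3}$$
This is the Belavkin–Staszewski relative entropy [3], which we use as a weighted barrier. Note that $f_I=-\log\det$.

**Theorem 1.3.** *For all $X,S\succ0$ there is exactly one $W=:\Phi_B(X,S)\succ0$ with $S=-\nabla f_W(X)$. The map $\Phi_B$ is a real-analytic variational target map. The eigenvalues of $XS$ are majorized by those of $W$. The function $\frac{9}{4\lambda_{\min}(W)}f_W$ is a logarithmically homogeneous self-concordant barrier with parameter $\frac{9\operatorname{tr}W}{4\lambda_{\min}(W)}$.*

#### 1.1.4. Obstructions

**Theorem 1.4.**

1. *No target map is both isospectral and variational.*
2. *Let $\Phi$ be $C^2$ near the origin of $\mathcal S^n\times\mathcal S^n$, for example a polynomial. Suppose that $\Phi(X,S)=XS$ on commuting positive definite pairs. Then $\Phi$ fails to be regular at some positive definite pairs arbitrarily near the origin.*
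3. *Let $X^*,S^*\succeq0$ be nonzero with $X^*S^*=0$. Let $\Phi$ be $C^1$ near $(X^*,S^*)$, with $\Phi(X^*,S^*)=0$ and $D\Phi(X^*,S^*)$ onto. Suppose that on positive definite pairs $\Phi$ is homogeneous of degree two and $\operatorname{tr}\Phi=\langle X,S\rangle$. Then $\Phi$ fails to be regular at some positive definite pairs arbitrarily near $(X^*,S^*)$.*

*In Parts 2 and 3, the failure occurs with $m=1$.*

By Part 1, neither of our two maps can have the other's distinguishing property. By Part 2, no other polynomial symmetrization of $XS$ avoids the failure of the AHO direction. Part 3 concerns the conundrum: surjectivity of $D\Phi(X^*,S^*)$ is necessary for (1.1) to be nonsingular at $(X^*,S^*)$ for even one choice of constraints.

#### 1.1.5. A comparison example

Constant exponents in (1.2) give familiar maps. The values $t=0$ and $t=-1$ give $X^{1/2}SX^{1/2}$ and $S^{1/2}XS^{1/2}$. The value $t=-\frac12$ gives the square of the Sturm–Zhang map.

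**Example 1.5.** No constant $t$ gives an everywhere regular map for $n=2$. The level set of $W$ contains the pairs $(PW^{-t}P,\,P^{-1}W^{1+t}P^{-1})$ with $P\succ0$. For a symmetric variation $\dot P=PY$,
$$-\tfrac12\langle\dot X,\dot S\rangle=\operatorname{tr}(YW^{-t}Y^TW^{1+t})+\operatorname{tr}(WY^2).$$
Take
$$W:=\begin{pmatrix}25&0\\0&1\end{pmatrix},\qquad Y:=W^{-c}\begin{pmatrix}0&2\\-2&5\end{pmatrix}W^{c},\qquad c:=\frac t2+\frac14 .$$
Since $Y$ has eigenvalues 1 and 4, some $P\succ0$ makes $PY$ symmetric. The right-hand side above equals $65-79<0$, while it is positive for $Y=I$. Hence some nonzero tangent vector has $\langle\dot X,\dot S\rangle=0$, and regularity fails by Lemma 2.1.

## 2. Linear algebra results

### 2.1. Subspaces and Newton systems

The first lemma is standard; compare [26, Section 3.1].

**Lemma 2.1.** *Write the left-hand side of the third equation in (1.1) as $\mathcal E\Delta X+\mathcal G\Delta S$. The following are equivalent:*

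1. *The system is nonsingular for every $\mathcal A$.*
2. *No nonzero pair with $\mathcal E\Delta X+\mathcal G\Delta S=0$ has $\langle\Delta X,\Delta S\rangle=0$.*
3. *$\langle\mathcal E^*U,\mathcal G^*U\rangle\ne0$ for all nonzero $U\in\mathcal S^n$.*

*If these conditions fail, the system is singular for some $\mathcal A$ with $m=1$.*

**Proof.** Let $\mathcal L:=\ker\mathcal A$. The system is nonsingular exactly when $(\mathcal E,\mathcal G)$ maps the $d$-dimensional space $\mathcal L\times\mathcal L^\perp$ bijectively onto $\mathcal S^n$. Injectivity fails exactly when the kernel meets this space nontrivially. Surjectivity fails exactly when $(\mathcal G^*U,\mathcal E^*U)\in\mathcal L\times\mathcal L^\perp$ for some $U\ne0$. Every pair in $\mathcal L\times\mathcal L^\perp$ is orthogonal, and every orthogonal pair lies in $\mathcal L\times\mathcal L^\perp$ for some hyperplane $\mathcal L$. □

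### 2.2. Large matrix powers

Let $R\succ0$ have eigenvalues $r_a$ and orthonormal eigenvectors $u_a$. In this basis define
$$(\mathcal TM)_{ab}:=\frac{r_a-r_b}{r_a+r_b}M_{ab}.\tag{2.1}$$
The operator $\mathcal T$ is a contraction in the Frobenius norm, and it sends symmetric matrices to skew-symmetric ones. If $V$ is a function of $R$, then $\mathcal TV=0$ and $\mathcal T[M,V]=[\mathcal TM,V]$.

The following estimates are the core of the proof of Theorem 1.2.

**Lemma 2.2.** *Let $\ell\ge4$, $t\ge2\ell$ and $\rho:=\ell/t$. Suppose that*
$$I\preceq W\preceq kI,\qquad e^{-\ell}W^t\preceq R^2\preceq W^t.$$

1. *For $E\in\mathcal S^n$, put $Z:=\frac12(E+\mathcal TE)$ and $\eta:=\|W^{1/2}E\|_F$. Then $Z+Z^T=E$, $\|Z\|_F\le\|E\|_F\le\eta$, and*
$$\operatorname{tr}Z^TWZ\le(1+k\rho)\eta^2,\qquad\langle E,Z^TW+WZ\rangle\ge(1-3k\rho)\eta^2.$$
2. *If $|g(x)-g(y)|\le\Lambda|\log x-\log y|$ for all $x,y\ge\frac12$, then*
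$$\|[\mathcal Tg(W),W]\|_F\le4nk\Lambda\rho^2.$$

**Proof.** Let $V:=R^{2/t}$, with eigenvalues $v_a=r_a^{2/t}$. The Löwner–Heinz theorem states that $A\mapsto A^p$ preserves the semidefinite order for $0\le p\le1$ [4]. It gives $e^{-\rho}W\preceq V\preceq W$. Hence
$$\tfrac12I\preceq V\preceq kI,\qquad0\preceq W-V\preceq k\rho I.\tag{2.2}$$

*Part 1.* We have $Z_{ab}=\frac{r_a}{r_a+r_b}E_{ab}$. This gives the first two assertions, and also $\operatorname{tr}Z^TVZ\le\operatorname{tr}EVE\le\eta^2$. Since $v_a$ increases with $r_a$,
$$2\operatorname{tr}EVZ=\sum_{a,b}\frac{v_ar_a+v_br_b}{r_a+r_b}E_{ab}^2\ge\sum_{a,b}\frac{v_a+v_b}2E_{ab}^2=\operatorname{tr}EVE\ge(1-k\rho)\eta^2.$$
By (2.2), replacing $V$ by $W$ changes $\operatorname{tr}Z^TVZ$ by at most $k\rho\eta^2$, and changes $2\operatorname{tr}EVZ$ by at most $2k\rho\eta^2$. This proves Part 1.

*Part 2.* Let $W$ have eigenvalues $w_i$ and orthonormal eigenvectors $q_i$. Put
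$$o_{ai}:=u_a^Tq_i,\qquad s_{ai}:=|\log v_a-\log w_i|.$$
The hypothesis gives
$$v_a^to_{ai}^2\le q_i^TV^tq_i\le w_i^t,\qquad w_i^to_{ai}^2\le u_a^TW^tu_a\le e^\ell v_a^t.$$
Thus $|o_{ai}|\le\min\{1,e^{(\ell-ts_{ai})/2}\}$. For $j=1,2$, the function $x^je^{-x/2}$ decreases on $x\ge4$. Considering the cases $ts_{ai}\le\ell$ and $ts_{ai}\ge\ell$, we obtain
$$s_{ai}^j\,|o_{ai}|\le\rho^j,\qquad j=1,2.\tag{2.3}$$

Let $M:=g(W)-g(V)$. Then
$$u_a^TMq_i=(g(w_i)-g(v_a))o_{ai},\qquad u_a^T(MW-VM)q_i=(w_i-v_a)\,u_a^TMq_i.$$
Since $|w_i-v_a|\le ks_{ai}$, inequality (2.3) yields
$$\|M\|_F\le n\Lambda\rho,\qquad\|MW-VM\|_F\le nk\Lambda\rho^2.$$
From $[M,V]=(MW-VM)-M(W-V)$ we get $\|[M,V]\|_F\le2nk\Lambda\rho^2$. Finally, $\mathcal Tg(W)=\mathcal TM$, so
$$[\mathcal Tg(W),W]=\mathcal T[M,V]+[\mathcal TM,W-V].$$
Each of the two terms has norm at most $2nk\Lambda\rho^2$. □

### 2.3. The matrix logarithm

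For $G,A\succ0$, put $h_G(A):=-\langle G,\log A\rangle$ and $\Gamma_G:=-\nabla h_G$. The third-derivative estimate below is of a known type [10]; we include the short proof.

**Lemma 2.3.** *The Hessian of $h_G$ is positive definite, and*
$$|D^3h_G[H,H,H]|\le3\lambda_{\min}(G)^{-1/2}\big(D^2h_G[H,H]\big)^{3/2}.$$
*The map $\Gamma_G$ is an analytic diffeomorphism of $\mathcal S^n_{++}$. The eigenvalues of $\Gamma_G(A)$ are majorized by those of $A^{-1}G$.*

**Proof.** Put $Q_\tau:=(A+\tau I)^{-1}$ and $K_\tau:=Q_\tau^{1/2}HQ_\tau^{1/2}$. Differentiating $\log A=\int_0^\infty((1+\tau)^{-1}I-Q_\tau)\,d\tau$ gives
$$\Gamma_G(A)=\int_0^\infty Q_\tau GQ_\tau\,d\tau\succ0,\tag{2.4}$$
$$D^jh_G[H,\dots,H]=(-1)^jj!\int_0^\infty\langle G,Q_\tau^{1/2}K_\tau^jQ_\tau^{1/2}\rangle\,d\tau.$$
Hence $D^2h_G[H,H]\ge\lambda_{\min}(G)D^2h_I[H,H]=\lambda_{\min}(G)\|K_0\|_F^2$. Since $\|K_\tau\|\le\|K_0\|$, we also have $|D^3h_G[H,H,H]|\le3\|K_0\|\,D^2h_G[H,H]$. The first assertion follows.

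Let $B\succ0$. In an eigenbasis of $A$, with eigenvalues $a_i$,
$$\langle B,A\rangle+h_G(A)=\sum_i(B_{ii}a_i-G_{ii}\log a_i).$$
The coefficients $B_{ii}$ and $G_{ii}$ stay in fixed compact subintervals of $(0,\infty)$. So this strictly convex function has compact sublevel sets, and hence a unique stationary point. Thus $\Gamma_G$ is a bijection, and its derivative is nonsingular.

In the same basis, (2.4) is the entrywise product of $A^{-1/2}GA^{-1/2}$ with the matrix
$$\Big(\int_0^\infty\frac{\sqrt{a_ia_j}\,d\tau}{(a_i+\tau)(a_j+\tau)}\Big)_{ij}.$$
This matrix is positive semidefinite with unit diagonal. Entrywise multiplication by such a matrix produces eigenvalues majorized by the original ones [2]. □

## 3. Existence and uniqueness

### 3.1. The isospectral map

The matrices $(XS)^tX$ and $(XS)^{t+1}X$ are symmetric positive definite. Therefore
$$W:=\Psi(X,S)=P^{-1}(XS)^{t+1}XP^{-1}\succ0.$$
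The map $\Psi$ is real-analytic and $W$ is similar to $XS$. If $X$ and $S$ commute, then $P$ commutes with both, so $W=XS$. Also,
$$X=PW^{-t}P,\qquad S=P^{-1}W^{1+t}P^{-1}.$$
Define $G:=W^{t/2}$, $L:=PG^{-1}$ and $R:=GP^{-1}G\succ0$. Then
$$X=LL^T,\qquad W=L^TSL,\qquad G=LR,\qquad R^2=GX^{-1}G.\tag{3.1}$$

We have $\Psi(s_1X,s_2S)=s_1s_2\Psi(X,S)$ for $s_1,s_2>0$. The assertions of Theorem 1.2 are unchanged when $X$ and $S$, together with $b$, $C$ and the target, are rescaled accordingly. So at the point under consideration we may assume
$$\lambda_{\min}(X)=\lambda_{\min}(W)=1.\tag{3.2}$$
Put $k:=\chi(W)\ge n^2$. Then $I\preceq W\preceq kI$ and $I\preceq X\preceq e^\ell I$. By (3.1), Lemma 2.2 applies, and $k\rho=1/(1000\ell k)\le1/16000$.

For a direction $(\Delta X,\Delta S)$, define
$$E:=L^{-1}\Delta XL^{-T},\qquad F:=L^T\Delta S\,L,$$
and let $Z$ and $\eta$ be as in Lemma 2.2. Note that $\langle\Delta X,\Delta S\rangle=\langle E,F\rangle$, and that
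$$\operatorname{tr}Z^TWZ\le1.01\eta^2,\qquad\langle E,Z^TW+WZ\rangle\ge0.99\eta^2.\tag{3.3}$$

**Proposition 3.1.** *Assume (3.2). Suppose that $D\Psi(X,S)[\Delta X,\Delta S]=\nu I+\beta W$, where $\nu\ge0$ and $\beta\in\mathbb R$. Then*
$$F=\nu I+\beta W-Z^TW-WZ+N,\qquad\|N\|_F\le\frac{\eta+4\nu}{500n}.\tag{3.4}$$

**Proof.** A dot denotes the derivative along $(\Delta X,\Delta S)$. Put $Y:=L^{-1}\dot L$. The first two identities in (3.1) give
$$E=Y+Y^T,\qquad F=\dot W-Y^TW-WY.$$
Since $\dot W=\nu I+\beta W$ commutes with $W$, we have $\dot G=GJ$, where
$$J:=\tfrac t2\big(g(W)+\beta I\big),\qquad g(w):=\theta\log w+\nu/w,\qquad\theta:=\dot t/t.$$

Differentiating $G=LR$ gives $\dot R=RJ-YR$. This matrix is symmetric, so $(Y+J)R=R(Y+J)^T$. Equivalently,
$$(Y+J)R+R(Y+J)=R(E+2J).$$
Solving in the eigenbasis of $R$ gives $Y=Z+\mathcal TJ$. Since $\mathcal TJ$ is skew-symmetric, the identity in (3.4) holds with
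$$N=\tfrac t2[\mathcal Tg(W),W].$$

It remains to bound $\theta$. From $-\eta X\preceq\Delta X\preceq\eta X$ we get
$$|\dot\ell|=\left|\frac{\operatorname{tr}\Delta X}{\operatorname{tr}X}-\frac{\operatorname{tr}X^{-1}\Delta XX^{-1}}{\operatorname{tr}X^{-1}}\right|\le2\eta.$$
Also,
$$\frac{\dot k}k=\nu\left(\frac n{\operatorname{tr}W}-\frac{\operatorname{tr}W^{-2}}{\operatorname{tr}W^{-1}}\right),$$
and both ratios lie in $(0,1]$. Thus $|\theta|\le2|\dot\ell|/\ell+2|\dot k|/k\le\eta+2\nu$.

Consequently $g$ satisfies the hypothesis of Lemma 2.2, Part 2, with $\Lambda=\eta+4\nu$. We conclude that
$$\|N\|_F\le2nk\Lambda t\rho^2=\frac{n\Lambda}{500k}\le\frac\Lambda{500n}.\qquad\square$$

**Corollary 3.2.** *Every nonzero pair in the kernel of $D\Psi(X,S)$ has $\langle\Delta X,\Delta S\rangle<0$. Hence Part 1 of Theorem 1.2 holds.*

**Proof.** Take $\nu=\beta=0$. By (3.3) and (3.4), $\langle E,F\rangle\le-0.98\eta^2$. If $\eta=0$, then $E=Z=N=0$, and so $F=0$. Now apply Lemma 2.1. □

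### 3.2. The variational map

**Proposition 3.3.** *For $X,W\succ0$, the matrix $\Sigma(X,W):=-\nabla f_W(X)$ satisfies*
$$X^{1/2}\,\Sigma(X,W)\,X^{1/2}=\Gamma_X\big(X^{1/2}W^{-1}X^{1/2}\big).\tag{3.5}$$

**Proof.** Since $f_W(X)=h_W(W^{-1/2}XW^{-1/2})$, formula (2.4) gives
$$\Sigma(X,W)=\int_0^\infty(X+\tau W)^{-1}W^2(X+\tau W)^{-1}\,d\tau.$$
With $A:=X^{1/2}W^{-1}X^{1/2}$, we have
$$X^{1/2}(X+\tau W)^{-1}W=X^{1/2}(W^{-1}X+\tau I)^{-1}=(A+\tau I)^{-1}X^{1/2}.$$
Substitute this identity and its transpose into the integral, and compare with (2.4). □

In (3.5) the weight and the variable have exchanged roles. Recovering $W$ from $(X,S)$ is therefore a strictly convex problem in $A$.

**Corollary 3.4.** *The map $\Phi_B$ is well defined, real-analytic, and equal to $XS$ on commuting pairs. The eigenvalues of $XS$ are majorized by those of $\Phi_B(X,S)$. Every nonzero pair in the kernel of $D\Phi_B$ has $\langle\Delta X,\Delta S\rangle<0$.*

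**Proof.** By (3.5) and Lemma 2.3, $(X,W)\mapsto(X,\Sigma(X,W))$ is an analytic diffeomorphism of $\mathcal S^n_{++}\times\mathcal S^n_{++}$. The second component of its inverse is $\Phi_B$.

If $X$ and $W$ commute, then $\Sigma(X,W)=X^{-1}W$, which gives the assertion about commuting pairs. Majorization follows from Lemma 2.3, because $A^{-1}X=X^{-1/2}WX^{1/2}$. Finally, the kernel consists of the pairs with $\Delta S=-\nabla^2f_W(X)\Delta X$, and this Hessian is positive definite. □

## 4. Topological properties

### 4.1. Global inversion

We use a covering argument of the kind employed in [15,17].

**Lemma 4.1.** *Let $\Phi:\mathcal S^n_{++}\times\mathcal S^n_{++}\to\mathcal S^n_{++}$ be real-analytic and everywhere regular. Suppose that the eigenvalues of $XS$ always lie between the extreme eigenvalues of $\Phi(X,S)$. Then $\Phi$ is an analytic diffeomorphism from every nonempty $\mathcal F$ onto $\mathcal S^n_{++}$.*

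**Proof.** The set $\mathcal F$ is convex and open in an affine space of dimension $d$. By regularity, $\Phi|_{\mathcal F}$ is a local analytic diffeomorphism.

Fix $(X_0,S_0)\in\mathcal F$. For $(X,S)\in\mathcal F$, orthogonality of $X-X_0$ and $S-S_0$ gives
$$\langle X,S_0\rangle+\langle X_0,S\rangle=\langle X,S\rangle+\langle X_0,S_0\rangle.\tag{4.1}$$
On the preimage of a compact subset of $\mathcal S^n_{++}$, the gap $\langle X,S\rangle$ is bounded, and $\det X\det S$ is bounded away from zero. By (4.1), this preimage is compact.

Thus $\Phi|_{\mathcal F}$ is a proper local homeomorphism, and hence a covering map. Since $\mathcal F$ is connected and $\mathcal S^n_{++}$ is simply connected, it is a bijection. □

With Corollary 3.2, this proves Part 2 of Theorem 1.2.

**Proof of Theorem 1.3.** By Corollary 3.4 and Lemmas 2.1 and 4.1, $\Phi_B$ is an analytic target map with the stated majorization. It is variational by definition. The function $f_W$ tends to infinity at the boundary of the cone, and $f_W(sX)=f_W(X)-(\operatorname{tr}W)\log s$. Multiplication by $9/(4\lambda_{\min}(W))$ turns the constant in Lemma 2.3 into the standard self-concordance constant 2. □

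**Remark 4.2.** For either map, the continuous Newton trajectory with target 0, started at any point of $\mathcal F$, is the preimage of a ray $s\mapsto e^{-s}W_0$. It exists for all $s\ge0$. By (4.1) it is bounded, and its limit points are optimal. The corresponding AHO trajectory can converge to a nonoptimal point [20].

### 4.2. Curvature of the cone

**Proof of Theorem 1.4, Part 1.** Suppose that $\Phi$ is an isospectral, variational target map, and put $\Sigma(X,W):=-\nabla f_W(X)$. By regularity and Lemma 2.1, the partial derivative of $\Phi$ in $S$ is nonsingular. So $\Sigma$ is $C^1$. Also, $\Sigma(X,I)=X^{-1}$.

For $U\in\mathcal S^n$, let $\omega_U(X):=D_W\Sigma(X,I)[U]$. The line integral of $\Sigma(\cdot,W)$ around a closed curve is zero for every $W$. Differentiating in $W$ shows that the same is true of $\omega_U$. Hence $\omega_U=\nabla\psi_U$ for a $C^1$ function $\psi_U$.

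Isospectrality gives, for small $s$,
$$\|X^{1/2}\Sigma(X,I+sU)X^{1/2}-I\|_F=|s|\,\|U\|_F.$$
So $U\mapsto X^{1/2}\omega_U(X)X^{1/2}$ is a linear isometry of $\mathcal S^n$. Let $U$ run through an orthonormal basis. The resulting map $\psi=(\psi_U):\mathcal S^n_{++}\to\mathbb R^d$ satisfies
$$\|D\psi(X)[H]\|=\|X^{-1/2}HX^{-1/2}\|_F.$$

Thus $\psi$ is a $C^1$ local isometry from the affine-invariant Riemannian metric to Euclidean space. Distance-preserving bijections between smooth Riemannian manifolds are smooth [21], so this metric would be flat. But its sectional curvature at $I$ is negative on every plane spanned by two noncommuting symmetric matrices. This is a contradiction. □

## 5. Iteration bounds

We now prove Parts 3 and 4 of Theorem 1.2. Let $(X,S)\in\mathcal F$ satisfy (3.2), and take the Newton direction for $\Psi$ with target $\nu I$, where $\nu>0$. Proposition 3.1 applies with $\beta=-1$, and feasibility gives $\langle E,F\rangle=0$.

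Put $\delta:=\|W^{-1/2}(\nu I-W)\|_F$. Taking the inner product of (3.4) with $E$ gives
$$0.99\eta^2\le\eta\delta+\eta(\eta+4\nu)/1000.$$
Hence
$$\eta\le1.02\,(\delta+\nu/250).\tag{5.1}$$
After a step of length $\alpha$, the new point is
$$X_\alpha=L(I+\alpha E)L^T,\qquad S_\alpha=L^{-T}(W+\alpha F)L^{-1}.$$
Since $\operatorname{tr}\Psi=\langle X,S\rangle$ and $\langle\Delta X,\Delta S\rangle=0$, its gap parameter is
$$\mu_\alpha=(1-\alpha)\mu+\alpha\nu.$$

### 5.1. Short steps

Here $\|W-\mu I\|_F\le\mu/20$, so $1\le\mu\le20/19$ and $\|W\|\le1.05\mu$. By the choice of $\nu$,
$$\delta\le\|\nu I-W\|_F\le\sqrt2\,\mu/20\le0.071\mu.$$
From (5.1) and (3.4) we obtain
$$\eta\le0.081,\qquad\|N\|_F\le0.005\mu,\qquad\|F\|_F\le0.25\mu.$$
In particular $X_1\succ0$.

Using (3.4) and $E=Z+Z^T$, we find
$$(I+E)(W+F)-\nu I=N+[Z,W-\mu I]+EF.$$
The Frobenius norm of the right-hand side is at most
$$(0.005+0.0081+0.0203)\mu<\nu/20.$$
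The matrix $(I+E)(W+F)$ is similar to $X_1S_1$, whose eigenvalues $\lambda_i$ are real. Schur's inequality bounds the sum of the squared moduli of the eigenvalues of a matrix by its squared Frobenius norm. Hence $\sum_i(\lambda_i-\nu)^2\le(\nu/20)^2$. It follows that $S_1\succ0$ and $(X_1,S_1)\in\mathcal N_F$. This proves Part 3.

### 5.2. Long steps

Here $\nu=\mu/2$ and $1\le\mu\le1/\gamma$. Therefore
$$\delta^2=\tfrac14\mu^2\operatorname{tr}W^{-1}\le\tfrac14n\mu^2,\qquad\eta\le0.52\sqrt n\,\mu,\qquad\|N\|_F\le\mu/100.$$
Let $0\le\alpha\le\gamma/(6n)$, so that $\alpha\le\frac14$ and $\alpha\eta\le\frac12$. Put
$$\tau:=\gamma\mu_\alpha=\gamma\mu(1-\alpha/2)\le1,\qquad B:=W-\gamma\mu I\succeq0.$$
By (3.4),
$$W+\alpha F=\Big(\tau+\tfrac{\alpha\mu(1-\gamma)}2\Big)I-\alpha\gamma\mu E+\alpha N+(1-\alpha)B-\alpha(Z^TB+BZ).$$
Completing the square and using (3.3),
$$(1-\alpha)B-\alpha(Z^TB+BZ)\succeq-\frac{\alpha^2}{1-\alpha}Z^TBZ\succeq-2\alpha^2\eta^2I.$$
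Moreover, $(I+\alpha E)^{-1}\preceq I-\alpha E+2\alpha^2\eta^2I$ and $0\le\gamma\mu-\tau\le\alpha/2$. Combining these estimates gives
$$W+\alpha F-\tau(I+\alpha E)^{-1}\succeq\alpha\Big(\frac\mu4-\frac\mu{100}-\alpha\big(4\eta^2+\tfrac\eta2\big)\Big)I.$$
The right-hand side is positive semidefinite, because $4\eta^2+\eta/2\le1.3n\mu^2\le1.3n\mu/\gamma$.

Thus $X_\alpha\succ0$ and $S_\alpha\succeq\tau X_\alpha^{-1}$, which means that $(X_\alpha,S_\alpha)\in\mathcal N_\gamma$. This proves Part 4. The iteration counts follow from the reduction factors $1-1/(20\sqrt n)$ and $1-\gamma/(12n)$. □

## 6. Equations whose Newton directions must fail

### 6.1. Polynomial equations

**Proof of Theorem 1.4, Part 2.** Suppose that $\Phi$ is regular at all positive definite pairs in a ball about the origin. Let $\mathcal E$ and $\mathcal G$ be its partial derivatives. By Lemma 2.1 and connectedness, $\langle\mathcal E^*U,\mathcal G^*U\rangle$ has one sign for all these pairs and all $U\ne0$. At $X=S=sI$, both derivatives are $s$ times the identity, so this sign is positive.

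By continuity, $\Phi(X,0)=\Phi(0,S)=0$ for small $X,S\succ0$. The second-order Taylor polynomial of $\Phi$ at the origin is therefore a bilinear map $\mathcal B$. It equals $XS$ on commuting positive semidefinite pairs, and $s^{-1}D\Phi(sX,sS)\to D\mathcal B(X,S)$ as $s\downarrow0$.

Fix $U\succ0$ that is not a multiple of $I$, and define a linear operator $\mathcal M$ by $\langle\mathcal MX,S\rangle=\langle U,\mathcal B(X,S)\rangle$. Passing to the limit in the sign condition gives
$$\langle\mathcal M^*S,\mathcal MX\rangle=\langle S,\mathcal M^2X\rangle\ge0\qquad\text{for all }X,S\succeq0.\tag{6.1}$$

The biquadratic form $y^T\mathcal M(xx^T)y$ vanishes whenever $x^Ty=0$. Since $x^Ty$ is irreducible and changes sign, it divides this form, and the quotient is a bilinear form $2y^TAx$. Hence $\mathcal MX=AX+XA^T$; compare [9]. From $\mathcal MI=U$ we get $A+A^T=U\succ0$.

Taking $X=xx^T$ and $S=yy^T$ in (6.1) gives
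$$(y^TA^2x)(y^Tx)+(y^TAx)^2\ge0.$$
As $A$ is not scalar, we can choose $x$ with $x$ and $Ax$ linearly independent. On the hyperplane $y\perp Ax$, the linear forms $y^TA^2x$ and $y^Tx$ have nonnegative product, and the second is nonzero. So the first is a nonnegative multiple of the second. That is, $A^2x=c_0x+c_1Ax$ with $c_0\ge0$.

The plane spanned by $x$ and $Ax$ is then invariant under $A$, and the restriction has determinant $-c_0\le0$. So $A$ has a real eigenvalue that is at most zero. This contradicts $A+A^T\succ0$. Lemma 2.1 gives the statement about $m=1$. □

### 6.2. Regularity at the optimum

We prove a statement about general predictor directions, which need not be Newton directions of any map.

**Proposition 6.1.** *Let $X^*,S^*\succeq0$ be nonzero with $X^*S^*=0$. To each positive definite pair $(X,S)$ near $(X^*,S^*)$, associate an equation $\mathcal E\Delta X+\mathcal G\Delta S=H$ in $\mathcal S^n$. Suppose that:*

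(a) *every solution satisfies $\langle S,\Delta X\rangle+\langle X,\Delta S\rangle=-\langle X,S\rangle$;*

(b) *$(-X/2,-S/2)$ is a solution;*

(c) *some solution equals $(X^*-X,S^*-S)+o(\|X-X^*\|+\|S-S^*\|)$ as $(X,S)\to(X^*,S^*)$.*

*Then the conditions of Lemma 2.1 fail at some positive definite pairs arbitrarily near $(X^*,S^*)$.*

**Proof.** Choose unit vectors with $X^*u=\xi u$ and $S^*v=\zeta v$, where $\xi,\zeta>0$. They are orthogonal. For small $s>0$, put
$$X:=X^*-\xi uu^T+\xi(u+sv)(u+sv)^T+s^3I,$$
$$S:=S^*-\zeta vv^T+\zeta(v+su)(v+su)^T+s^3I.$$
These matrices are positive definite and lie within $O(s)$ of $X^*$ and $S^*$. Moreover,
$$\langle X,S\rangle=4\xi\zeta s^2+O(s^3),\qquad\langle X-X^*,S-S^*\rangle=2\xi\zeta s^2+O(s^3).$$

Let $(\Delta X,\Delta S)$ be the solution in (c). By (b), the pair $(\Delta X+X/2,\Delta S+S/2)$ lies in the kernel $\mathcal K$ of $(\mathcal E,\mathcal G)$. By (a),
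$$\langle\Delta X+X/2,\Delta S+S/2\rangle=\langle\Delta X,\Delta S\rangle-\tfrac14\langle X,S\rangle=\xi\zeta s^2+o(s^2)>0.$$

The quadratic form $(A,B)\mapsto\langle A,B\rangle$ has signature $(d,d)$ and is positive at $(X,S)$. By (a), $\mathcal K$ is orthogonal to $(X,S)$ with respect to this form. Since $\dim\mathcal K\ge d$, the form cannot be positive definite on $\mathcal K$. As it takes a positive value there, it vanishes at some nonzero element of $\mathcal K$. □

**Proof of Theorem 1.4, Part 3.** Apply Proposition 6.1 to the equation $D\Phi[\Delta X,\Delta S]=-\Phi$. Taking traces gives (a), and Euler's identity gives (b). Since $\Phi$ is $C^1$ and vanishes at $(X^*,S^*)$, the step $(X^*-X,S^*-S)$ solves this equation up to a residual $o(\|X-X^*\|+\|S-S^*\|)$. Near $(X^*,S^*)$, the derivative $D\Phi$ has a bounded right inverse. This gives (c). □

**Remark 6.2.** Conditions (a) and (b) hold for every Monteiro–Zhang predictor direction. Condition (c) is the consistency property behind the fast local convergence of Newton's method. So no choice of Monteiro–Zhang scaling, as a function of $(X,S)$, combines (c) with existence for all constraints at all interior pairs.

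The constraint that causes the failure depends on the pair. There is therefore no conflict with the local theory of the AHO direction for a fixed nondegenerate problem. Smoothing equations [6] and the overdetermined Gauss–Newton system [13] are not of the form considered in Theorem 1.4, Part 3.

We do not know whether there is a target map with the primal–dual symmetry $\Phi(X,S)=\Phi(S,X)$.
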